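\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rad}{R^{\rm ad}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Phased Policies for Linearly Parameterized Bandits:\\ The Minimax Regret for Every Set of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linearly parameterized bandits in which the $T$ periods are divided into $M$ phases and the arms of each phase must be chosen before it begins. For every compact set of arms in $\R^r$ and every $M$, we determine the minimax regret, over parameters of norm comparable to one, up to factors that do not depend on $T$. The answer is a variational formula in one geometric function, which compares the flatness of the set at two scales. A second formula, accurate up to a logarithm, covers phase lengths that depend on the data. We deduce that exploration can be separated from exploitation with regret $O(\sqrt T)$ if and only if the set is strongly convex, which is the converse of a theorem of Rusmevichientong and Tsitsiklis. A semialgebraic set that surrounds the origin needs either two phases or $\Theta(\log\log T)$ phases to reach this regret, whereas among general convex bodies every finite number of phases from two upward is the exact requirement of some body. We also find the exact exponents for $\ell_p$ balls, and show that $O(\log\log T)$ phases give regret $O(r\sqrt T)$ on every set, with no logarithmic factor.
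\end{abstract}

\section{Introduction}

The oldest way to run a bandit experiment is to try the arms for a while and then commit to the one that looks best. With two arms, this procedure has worst-case regret of order $T^{2/3}$. Revising the plan more often helps, but the optimal order $\sqrt T$ requires about $\log\log T$ revisions \cite{PRCS,GHRZ}.

Rusmevichientong and Tsitsiklis \cite{RT} found that the situation can be very different when the expected reward is a linear function of the arm. If the set of arms is strongly convex, their \textsc{Phased Exploration and Greedy Exploitation (PEGE)} policy, whose experiments are all fixed in advance, has regret $O(r\sqrt T)$. They identified this as a first link between the geometry of the arms and the possibility of separating exploration from exploitation. For other sets they turned to a policy that is revised in every period.

This leaves the link itself undetermined. Is strong convexity necessary? If it fails only slightly, are three or four phases enough? Which feature of the set decides what an additional phase is worth? We answer these questions by computing the minimax regret with $M$ phases for every compact set of arms. The two known behaviors turn out to be the extreme cases of one formula.

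\subsection{The Model}

Let $r\ge2$, and let $\U$ be a compact subset of the Euclidean unit ball that spans $\R^r$. Playing arm $U_n\in\U$ in period $n$ gives the reward
$$X_n=U_n'z+W_n,$$
where a prime denotes the transpose, $z$ is unknown, and the $W_n$ are independent standard normal random variables. We write
$$h(z)=\max_{u\in\U}u'z,\qquad \Delta_z(u)=h(z)-u'z,\qquad {\rm Regret}(z,T,\psi)=\E_z\sum_{n=1}^T\Delta_z(U_n).$$
The parameter ranges over $\Z=\{z:1/2\le\norm z\le2\}$, so that $0\le\Delta_z\le4$. The bound in \cite{RT} contains the factor $\norm z+1/\norm z$, and is therefore uniform on shells of this kind. If $z$ may approach the origin, the geometry of $\U$ has no effect on the rate; see the remark after Theorem \ref{thm:exponents}.

A policy has \emph{$M$ phases} if there are times $0=\tau_0\le\tau_1\le\dots\le\tau_M=T$ such that $\tau_{k+1}$ and the arms of periods $\tau_k+1,\dots,\tau_{k+1}$ are functions of $X_1,\dots,X_{\tau_k}$ and of an independent random seed. Its schedule is \emph{fixed} if the $\tau_k$ are deterministic. Let $R_M(T)$ be the infimum of $\sup_{z\in\Z}{\rm Regret}(z,T,\psi)$ over policies with $M$ phases and a fixed schedule. Let $\Rad_M(T)\le R_M(T)$ be the infimum over all policies with $M$ phases, whose schedules we call \emph{adaptive}.

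We now define the quantities that appear in our results. For $v\in\R^r$ and $s,t>0$, let
$$I_z(v,t)=\max_{u\in\U}\frac{(u'v)^2}{\Delta_z(u)+t},\qquad
Q_z(v,s)=\max_{u,w\in\U}\frac{((u-w)'v)^2}{\Delta_z(u)+\Delta_z(w)+s}.$$
The first is the information about direction $v$ that one unit of regret can buy, when each period carries a surcharge $t$. The second compares the squared width of a cap of the convex hull of $\U$ with its depth, over depths of at least $s$. It is thus a radius of curvature, measured at resolution $s$. The \emph{flatness function} of $\U$ is
$$\kappa(s,t)=\sup_{z\in\Z}\ \sup_{v\ne0}\ \frac{Q_z(v,s)}{I_z(v,t)}.$$
For adaptive schedules we need a local counterpart of $\kappa(s,t)/s$, namely
$$N_z(s,t)=\sup_{v\ne0}\frac{A_z(v,s)^2}{I_z(v,t)},\qquad\mbox{where}\quad A_z(v,s)=\max_{u,w\in\U}\frac{(u-w)'v}{\Delta_z(u)+\Delta_z(w)+s}.$$
An \emph{$M$-chain} is a sequence $1=\eps_0\ge\eps_1\ge\dots\ge\eps_\ell>0$ with $0\le\ell\le M-1$. One should think of $\eps_k$ as the regret per period that can be guaranteed after $k$ phases. With infima taken over $M$-chains, let
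\begin{align}
\Phi_M(T)&=\inf\Big\{T\eps_\ell+\sum_{k=1}^\ell\frac{\kappa(\eps_k,\eps_{k-1})}{\eps_k}\Big\},\label{eq:Phi}\\
\Psi_M(T)&=\sup_{z\in\Z}\ \inf\Big\{T\eps_\ell+\sum_{k=1}^\ell N_z(\eps_k,\eps_{k-1})\Big\}.\label{eq:Psi}
\end{align}
We refer to the expression in braces as the \emph{value} of the chain.

The letters $c$ and $C$ denote positive constants that depend only on $\U$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $\norm v_V^2=v'Vv$.

\subsection{Potential Applications}

Suppose that an arm is the vector of attributes of a product or a treatment, and that outcomes arrive only at the end of a selling season or a trial cohort. The number of phases is then a scarce resource. The set $\U$ is determined by design constraints and is known beforehand, so (\ref{eq:Phi}) can be evaluated before any data are collected. It tells the experimenter what another phase would gain, and a minimizing chain prescribes the lengths of the phases.

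\subsection{Related Literature}

When the policy may be revised in every period, the worst-case regret over sets of arms is of order $r\sqrt T$. Lower bounds, and upper bounds with additional logarithms, were given in \cite{DHK,RT,APS}. The logarithms were recently removed by Wang \cite{Wang}, using standard phased elimination; see also Gopalan \cite{Gop}.

For finitely many independent arms, Perchet et al.\ \cite{PRCS} and Gao et al.\ \cite{GHRZ} showed that the regret with $M$ phases, usually called batches, is $T^{1/(2-2^{1-M})}$ up to logarithms. The second paper also treats adaptive schedules. That $O(\log\log T)$ revisions suffice was shown by Cesa-Bianchi et al.\ \cite{CDS}. Versions for linear rewards appear in \cite{Han,RYZ,RJX}. These papers consider finite sets of arms or a worst case over sets, and their minimax rates do not distinguish one convex body from another.

A second line of work uses curvature as a sufficient condition. Besides \cite{RT}, it includes forced exploration \cite{AAS}, an explore-then-commit policy for ellipsoids that first estimates $\norm z$ \cite{ZHC}, partial monitoring on curved sets \cite{KLK}, and adversarial bandits on uniformly convex sets \cite{KRDP}. We know of no earlier converse to the theorem of \cite{RT}, and of no tight rate for phased policies that lies between the strongly convex and the polyhedral cases.

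Several of our tools are borrowed. Sampling in inverse proportion to estimated gaps goes back to Abe and Long \cite{AL}. Its combination with optimal design appears in \cite{FKQR,ZFLM}, a related design is used in \cite{WKJ}, and Simchi-Levi and Xu \cite{SX} compare true and estimated gaps by induction over epochs. Our lower bound for adaptive schedules uses events on the phase boundaries in the manner of \cite{GHRZ}, and $N_z$ is a two-point modulus in the spirit of Donoho and Liu \cite{DL}. What is new is the two-scale function $\kappa$ and the proof that it governs both bounds, with no regularity assumption on $\U$.

\subsection{Contributions and Organization}

Our main result is that, for every set of arms and all $M,T\ge1$,
\begin{equation}\label{eq:main}
\frac cM\,\Phi_M(T)\ \le\ R_M(T)\ \le\ 44\,r^2\,\Phi_M(T/r^2)\ \le\ 44\,r^2\,\Phi_M(T).
\end{equation}
Similarly, for each $M$, the quantity $\Psi_M(T)$ determines $\Rad_M(T)$ within a factor $O(\log T)$. The lower bounds are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}.

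Section \ref{sec:geometry} derives the consequences, which are summarized in Table \ref{tab}. Two phases give regret $O(\sqrt T)$ exactly when the set is strongly convex. For semialgebraic sets whose convex hull has the origin in its interior, any failure of strong convexity raises the required number of phases to $\Theta(\log\log T)$. For general convex bodies there is instead an infinite hierarchy. Finally, the worst case of $R_M(T)$ over all sets in $\R^r$ is determined up to absolute constants, jointly in $r$, $M$, and $T$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Set of arms & Order of $\kappa(s,t)$ & Order of $R_M(T)$ & Phases for $O(\sqrt T)$\\
\hline\hline
Strongly convex & $1$ & $\sqrt T$ & $2$\\
Theorem \ref{thm:hierarchy} & unbounded & $\sqrt T$ iff $M\ge M_0$ & any given $M_0\ge3$\\
$\ell_p$ ball, $2<p<\infty$ & $(t/s)^{1-2/p}$ & $T^{1/(2-\beta^{M-1})}$, $\beta=\frac{p-2}{2p-2}$ & $\Theta(\log\log T)$\\
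With a flat face & $t/s$ & $T^{1/(2-2^{1-M})}$ & $\Theta(\log\log T)$\\
\hline
Any compact set & between $1$ and $t/s$ & $\Phi_M(T)$ & $O(\log\log T)$\\
\hline
\end{tabular}
\caption{Minimax regret for a given number $M\ge2$ of phases. The upper bound in the first row comes from \cite{RT}. The fourth row extends the rate of \cite{PRCS,GHRZ}.}
\label{tab}
\end{table}

\section{Lower Bounds}\label{sec:lower}

The purpose of this section is to prove the following theorem.

\begin{thm}[Lower Bounds]\label{thm:lower}
For all $M,T\ge1$,
$$R_M(T)\ge\frac cM\,\Phi_M(T)\qquad\mbox{and}\qquad \Rad_M(T)\ge\frac c{M^4}\,\Psi_M(T).$$
\end{thm}

The proof turns the schedule of a policy into a chain. It uses the second difference
$$S_z(v)=h(z+v)+h(z-v)-2h(z)=\max_{u,w\in\U}\big\{(u-w)'v-\Delta_z(u)-\Delta_z(w)\big\}.$$
The second expression shows that $S_z(v)-s$ and $A_z(v,s)-1$ have the same sign. The first shows that
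\begin{equation}\label{eq:conflict}
\Delta_{z+v}(u)+\Delta_{z-v}(u)=S_z(v)+2\Delta_z(u)\ge S_z(v)\qquad\mbox{for all }u\in\U .
\end{equation}
For an integer $m\ge1$, telescoping gives
\begin{equation}\label{eq:subdivide}
S_z(v)=\sum_{|i|<m}(m-|i|)\,S_{z+iv/m}(v/m),\qquad\mbox{where}\quad\sum_{|i|<m}(m-|i|)=m^2 .
\end{equation}
Let $\lambda_0=\min_{\norm v=1}\max_{u\in\U}(u'v)^2$, which lies in $(0,1]$.

\begin{lem}[Elementary Properties]\label{lem:basic}
~\begin{enumerate}
\item[(a)] If $s\le t$ and $z\in\Z$, then $1\le\kappa(s,t)\le4t/s$ and $N_z(s,t)\le\kappa(s,t)/s$.
\item[(b)] Both $\kappa$ and $N_z$ are nonincreasing in $s$ and nondecreasing in $t$, and $N_z(s,t)\le x^2N_z(xs,t)$ for $x\ge1$. Multiplying $z$ by a number in $[1/2,2]$ changes each of $I_z,Q_z,A_z$ by a factor of at most $2$.
\item[(c)] If $\norm z\le2$ and $t\le1$, then $\lambda_0\norm v^2/5\le I_z(v,t)\le\norm v^2/t$.
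\item[(d)] If $A_z(v,s)\le1/2$, then $\Delta_z\le2\Delta_{z+v}+s$ and $\Delta_{z+v}\le\frac32\Delta_z+\frac s2$ on $\U$.
\item[(e)] $A_z\big(v,\,s+Q_z(v,s)\big)\le1/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u^*$ be optimal for $z$. A nonzero $v$ orthogonal to $u^*$ has $u'v=(u-u^*)'v$, so $I_z(v,t)\le Q_z(v,s)$ and $\kappa\ge1$. The bound $\kappa\le4t/s$ follows from
\begin{equation}\label{eq:pair}
((u-w)'v)^2\le2I_z(v,t)\big(\Delta_z(u)+\Delta_z(w)+2t\big),
\end{equation}
and the last claim in (a) from $A_z(v,s)^2\le Q_z(v,s)/s$. Parts (b) and (c) are obtained by comparing denominators. For (d), write
$$\Delta_{z+v}(u)=\max_w\big\{\Delta_z(u)-\Delta_z(w)+(w-u)'v\big\}$$
and use $|(w-u)'v|\le(\Delta_z(u)+\Delta_z(w)+s)/2$. Taking $w=u^*$ gives the first inequality, and bounding the maximum gives the second. Part (e) is the inequality between the geometric and arithmetic means.
\end{proof}

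The next lemma says that a policy can begin a long phase only if it has already paid for the information that makes this phase safe.

\begin{lem}[A Long Phase Requires Earlier Regret]\label{lem:phase}
Consider a policy whose regret is at most $R$ on $\Z$. Let $\norm z=1$, let $a,b\in\{0,\dots,T\}$, and suppose that $\Pr_z\{\tau_k\le a,\ \tau_{k+1}\ge b\}\ge p>0$. If $sb\ge8R/p$ and $t\le1$, then
$$N_z(s,t)\le\frac{4(R+ta)}{p^2}+\frac{20}{\lambda_0}.$$
\end{lem}
\begin{proof}
By homogeneity, it suffices to bound $1/I_z(v,t)$ when $A_z(v,s)=1$, that is, when $S_z(v)=s$. If $\norm v>1/2$, Lemma \ref{lem:basic}(c) gives the bound $20/\lambda_0$. We may therefore assume that $z\pm v\in\Z$.

Let $L_\pm=\sum_{n\le b}\Delta_{z\pm v}(U_n)$. By (\ref{eq:conflict}), $L_++L_-\ge sb$. After changing the sign of $v$ if necessary, the event
$$F=\{\tau_k\le a,\ \tau_{k+1}\ge b,\ L_+\ge sb/2\}$$
has $\Pr_z(F)\ge p/2$. On the other hand, $\Pr_{z+v}(F)\le2R/(sb)\le p/4$ by Markov's inequality.

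The event $F$ is determined by the seed and $X_1,\dots,X_a$, because $\tau_{k+1}$ and all the arms up to that time have been chosen by time $\tau_k$. The relative entropy between the laws of these data under $z$ and under $z+v$ is
$$\frac12\,\E_z\sum_{n\le a}(U_n'v)^2\le\frac12\,I_z(v,t)\,\E_z\sum_{n\le a}\big(\Delta_z(U_n)+t\big)\le\frac12\,I_z(v,t)(R+ta).$$
By Pinsker's inequality it is at least $2(p/4)^2$, and the claim follows.
\end{proof}

The pair of arms that determines $Q_z(v,s)$ may have gaps much larger than $s$, and then $N_z(s,t)$ can be far below $\kappa(s,t)/s$. We show that a nearby parameter always makes up the difference. The following lemma handles the case where $\kappa(s,t)$ is of constant order. Its proof is in Appendix \ref{app:universal}.

\begin{lem}[Every Set Is Difficult at Every Scale]\label{lem:universal}
If $0<s\le t\le1$, then $\sup_{\norm z=1}N_z(s,t)\ge c/s$.
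\end{lem}

\begin{lem}[Flatness Produces a Difficult Parameter]\label{lem:local}
If $0<s\le t\le1$, then
$$\kappa(s,t)/s\le C\sup_{\norm z=1}N_z(s,t).$$
\end{lem}
\begin{proof}
By Lemma \ref{lem:basic}(b), there are a unit vector $z$ and a vector $v$ for which $K=Q_z(v,s)/I_z(v,t)\ge\kappa(s,t)/8$. If $K\le80/\lambda_0$, Lemma \ref{lem:universal} gives the result. Suppose that $K>80/\lambda_0$.

Let $u,w$ attain the maximum in $Q_z(v,s)$, and put $\eta=\Delta_z(u)+\Delta_z(w)+s$. By (\ref{eq:pair}), $K\eta\le2(\eta+2t)$, so $\eta\le t$. Rescale $v$ so that $(u-w)'v=2\eta$. Then
$$S_z(v)\ge\eta,\qquad Q_z(v,s)=4\eta,\qquad I_z(v,t)=4\eta/K,$$
and $\norm v\le1/2$ by Lemma \ref{lem:basic}(c).

Let $m=\lfloor\sqrt{\eta/s}\rfloor$, so that $\eta/(4s)\le m^2\le\eta/s$. By (\ref{eq:subdivide}), there is a point $y=z+xv\in\Z$ with $|x|<1$ and $S_y(v/m)\ge s$. Thus $A_y(v/m,s)\ge1$. Since $s+4\eta\le5t$, parts (d) and (e) of Lemma \ref{lem:basic} give $\Delta_z\le2\Delta_y+5t$, and hence $\Delta_z+t\le6(\Delta_y+t)$. It follows that
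$$I_y(v/m,t)\le\frac{6I_z(v,t)}{m^2}\le\frac{96\,s}K .$$
Therefore $N_y(s,t)\ge K/(96s)$. Normalizing $y$ loses a factor of at most $8$.
\end{proof}

We can now prove Theorem \ref{thm:lower}.

\begin{proof}
Consider a policy with $M$ phases and regret at most $R$ on $\Z$. Let $d>0$ be the diameter of $\U$. For a suitable unit vector $z$ we have $\Delta_z(u)+\Delta_{-z}(u)=d$ for all $u$. Neither the first arm nor the first phase depends on the parameter, so
\begin{equation}\label{eq:first}
R\ge d/2\qquad\mbox{and}\qquad \E\tau_1\le2R/d .
\end{equation}

Suppose first that the schedule is fixed. Define a chain by $\eps_0=1$ and $\eps_k=\min\{1,8R/\tau_{k+1}\}$ for $1\le k\le M-1$. Using (\ref{eq:first}) for $k=1$, we have $\eps_{k-1}\tau_k\le CR$ for $1\le k\le M$. In particular, $T\eps_{M-1}\le CR$. If $\eps_k<1$, Lemma \ref{lem:phase} applies to every unit vector $z$, with $a=\tau_k$, $b=\tau_{k+1}$, and $p=1$. Together with Lemma \ref{lem:local}, it gives $\kappa(\eps_k,\eps_{k-1})/\eps_k\le CR$. If $\eps_k=1$, the same bound holds because $\kappa(1,1)\le4\le CR$. Hence $\Phi_M(T)\le CMR$.

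For an adaptive schedule, fix a unit vector $z$ and put $p=1/(M+1)$. Let $n_k$ be the least integer $n\ge0$ with $\Pr_z\{\tau_k>n\}\le kp$. Then $n_M=T$ and $\Pr_z\{\tau_k\ge n_k\}\ge kp$, so
$$\Pr\nolimits_z\{\tau_k\le n_k,\ \tau_{k+1}\ge n_{k+1}\}\ge p\qquad\mbox{and}\qquad pn_1\le\E\tau_1\le CR .$$
Let $\eps_0=1$ and $\eps_k=\min\{1,8R/(pn_{k+1})\}$. As before, $\eps_{k-1}n_k\le CR/p$ for $1\le k\le M$, and Lemma \ref{lem:phase} gives $N_z(\eps_k,\eps_{k-1})\le CR/p^3$ whenever $\eps_k<1$.

Keep only those $\eps_k$ that are smaller than all earlier terms. They form an $M$-chain in which the predecessor of a retained $\eps_k$ is at most $\eps_{k-1}$, and the last term is at most $\eps_{M-1}$. By Lemma \ref{lem:basic}(b), its value at $z$ is at most $CM^4R$, and the same bound extends from unit vectors to all of $\Z$.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We now turn a chain into a policy. Both of our policies repeat the following experiment, whose inputs are an estimate $\widehat z$, an accuracy $\eps>0$, and a budget $L$.

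Let $g(u)=\Delta_{\widehat z}(u)+\eps$. The Kiefer--Wolfowitz theorem (see \cite[Theorem 21.1]{LS}), applied to the compact spanning set $\{u/\sqrt{g(u)}:u\in\U\}$, gives a distribution $\pi$ on at most $r(r+1)/2\le r^2$ arms such that
$$u'\Big(\sum_w\frac{\pi(w)}{g(w)}\,ww'\Big)^{-1}u\le r\,g(u)\qquad\mbox{for all }u\in\U .$$
The experiment $\textsc{Design}(\widehat z,\eps,L)$ plays each such arm $w$ exactly $\lceil L\pi(w)/g(w)\rceil$ times, and returns the least squares estimate based on these rewards alone. It takes at most $L/\eps+r^2$ periods. Let $V$ be the sum of $U_nU_n'$ over these periods. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:design}
(u'v)^2\le\frac rL\,g(u)\norm v_V^2\qquad\mbox{for all }u\in\U,\ v\in\R^r .
\end{equation}
If $e$ is the error of the new estimate, then, given the past, $\norm e_V^2$ has a chi-square distribution with $r$ degrees of freedom. If $\Delta_z\le bg$ on $\U$ for some number $b$, the experiment incurs regret at most $bL+4r^2$.

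\medskip
\noindent\underline{\textsc{Chained Design (CD)}}

\noindent{\bf Initialization:} Choose an $M$-chain $\eps_0,\dots,\eps_\ell$. Let $\widehat z_0=0$ and $L_k=4r^2\kappa(\eps_k,\eps_{k-1})/\eps_k$.

\noindent{\bf Description:} Carry out the following phases, stopping when period $T$ is reached.
\begin{enumerate}
\item For $k=1,\dots,\ell$, phase $k$ lasts $\lceil L_k/\eps_{k-1}\rceil+r^2$ periods. Run $\textsc{Design}(\widehat z_{k-1},\eps_{k-1},L_k)$ to obtain $\widehat z_k$. Fill the rest of the phase with an arm that is optimal for $\widehat z_{k-1}$.
\item In the last phase, play an arm that is optimal for $\widehat z_\ell$.
\end{enumerate}

This policy has a fixed schedule. It never eliminates an arm, so a poor estimate in one phase can be repaired in the next. For this reason its analysis needs no union bound.

\begin{thm}[Upper Bound for Fixed Schedules]\label{thm:upper}
For every $z\in\Z$,
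$${\rm Regret}(z,T,\textsc{CD})\le4T\eps_\ell+44\,r^2\sum_{k=1}^\ell\frac{\kappa(\eps_k,\eps_{k-1})}{\eps_k}.$$
Consequently, $R_M(T)\le44\,r^2\Phi_M(T/r^2)$.
\end{thm}

\begin{thm}[Upper Bound for Adaptive Schedules]\label{thm:upper-ad}
There is an absolute constant $a$ such that
$$\Rad_M(T)\le a\,Mr\big(r+\log(MT)\big)\big(1+\Psi_M(T)\big).$$
\end{thm}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $g_k=\Delta_{\widehat z_k}+\eps_k$ and $e_k=\widehat z_k-z$. Define $Y_0=2$ and $Y_k=1+Q_z(e_k,\eps_k)/\eps_k$ for $k\ge1$. In the analysis we let every phase run to completion, even beyond $T$, which can only increase the regret.

\begin{lem}[Estimation Errors Do Not Accumulate]\label{lem:Y}
For $0\le k\le\ell$, we have $\E_zY_k\le2$ and
\begin{equation}\label{eq:sandwich}
\Delta_z\le2Y_k\,g_k,\qquad g_k\le2Y_k(\Delta_z+\eps_k)\qquad\mbox{on }\U.
\end{equation}
\end{lem}
\begin{proof}
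For $k=0$, the inequalities hold because $g_0=1$ and $\Delta_z\le4$. For $k\ge1$, Lemma \ref{lem:basic}(e) gives $A_z(e_k,Y_k\eps_k)\le1/2$, and (\ref{eq:sandwich}) follows from Lemma \ref{lem:basic}(d).

Let $V_k$ be the design matrix of phase $k$. By (\ref{eq:design}), and by (\ref{eq:sandwich}) at index $k-1$,
$$Q_z(e_k,\eps_k)\le\kappa(\eps_k,\eps_{k-1})\,I_z(e_k,\eps_{k-1})\le\kappa(\eps_k,\eps_{k-1})\,\frac{2rY_{k-1}}{L_k}\norm{e_k}_{V_k}^2=\frac{\eps_kY_{k-1}}{2r}\norm{e_k}_{V_k}^2 .$$
Given the earlier phases, the last squared norm has mean $r$. Thus $\E_zY_k\le1+\E_zY_{k-1}/2$, and the claim follows by induction.
\end{proof}

By (\ref{eq:sandwich}), the experiment in phase $k$ has regret at most $2Y_{k-1}L_k+4r^2$. The arm that fills the phase has gap at most $2Y_{k-1}\eps_{k-1}$, so it adds at most $2Y_{k-1}(L_k+1+r^2)$. Since $\kappa\ge1$, we have $L_k\ge4r^2$, and the regret of the phase is at most $(5Y_{k-1}+1)L_k$. Its expectation is at most $11L_k$. The last phase contributes at most $2T\eps_\ell\,\E_zY_\ell\le4T\eps_\ell$. Adding these bounds proves the theorem. \qed

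\medskip
Normality was used only to obtain $\E\norm e_V^2\le r$. Theorem \ref{thm:upper} therefore holds for all independent errors with mean zero and variance at most one.

\subsection{Proof of Theorem \ref{thm:upper-ad}}

Let $B=1+\Psi_M(T)$, $\zeta=2r+4\log(MT)$, and $L=72r\zeta B$. Start with $\widehat z_0=0$ and $\widehat\eps_0=1$. In phase $k=1,\dots,M-1$, run $\textsc{Design}(\widehat z_{k-1},\widehat\eps_{k-1},L)$ to obtain $\widehat z_k$ and $V_k$, and set
$$\mathcal E_k=\{v:\norm v_{V_k}^2\le\zeta\},\qquad \widehat\eps_k=\max\Big\{\frac1T,\ \max_{v\in\mathcal E_k}S_{\widehat z_k}(2v)\Big\}.$$
In the last phase, play an arm that is optimal for the estimate $\widehat z_k$ with the smallest $\widehat\eps_k$.

Fix $z\in\Z$. The Chernoff bound $\Pr\{\chi_r^2>\zeta\}\le2^{r/2}e^{-\zeta/4}\le1/(MT)$ shows that $e_k=\widehat z_k-z$ lies in $\mathcal E_k$ for all $k\ge1$, except on an event that contributes at most $4$ to the regret. We work outside that event.

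Let $g_k=\Delta_{\widehat z_k}+\widehat\eps_k$. For $k\ge1$, the definition of $\widehat\eps_k$ gives $A_{\widehat z_k}(-e_k,\widehat\eps_k)\le1/2$. By Lemma \ref{lem:basic}(d),
\begin{equation}\label{eq:sandwich-ad}
\Delta_z\le4g_k\qquad\mbox{and}\qquad g_k\le2(\Delta_z+\widehat\eps_k),
\end{equation}
and these inequalities also hold for $k=0$. Each experiment thus has regret at most $4L+4r^2$.

Choose an $M$-chain whose value at $z$ is at most $B$. If one of its terms is below $1/T$, end the chain at the first such term and raise that term to $1/T$. We then have $\eps_k\ge1/T$, $N_z(\eps_k,\eps_{k-1})\le B$, and $T\eps_\ell\le B$.

We claim that $\widehat\eps_k\le\eps_k$ for $k\le\ell$. Suppose that this holds at index $k-1$. By (\ref{eq:design}) and (\ref{eq:sandwich-ad}), every $v\in\mathcal E_k$ has $I_z(v,\eps_{k-1})\le2r\zeta/L$, and hence $A_z(v,\eps_k)\le1/6$. Taking $v=e_k$ in Lemma \ref{lem:basic}(d) gives $\Delta_z\le2\Delta_{\widehat z_k}+\eps_k$. Therefore
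$$A_{\widehat z_k}(v,\eps_k)\le3A_z(v,\eps_k)\le1/2\qquad\mbox{for all }v\in\mathcal E_k .$$
This means that $S_{\widehat z_k}(2v)\le\eps_k$ on $\mathcal E_k$, and proves the claim.

The last phase now has regret at most $4T\eps_\ell\le4B$. The total is at most $4(M-1)(L+r^2)+4B+4$, which is of the stated order. \qed

\section{Regret Bounds and the Geometry of the Arms}\label{sec:geometry}

\subsection{Separating Exploration from Exploitation}

Following \cite{RT}, we say that $\U$ has a \emph{smooth best arm response} (SBAR) if every $z\ne0$ has a unique optimal arm $u^*(z)$, and $u^*$ is Lipschitz on the unit sphere. As noted there, a result of Polovinkin \cite{Pol} identifies this condition with strong convexity: the convex hull of $\U$ is an intersection of balls of a common radius.

In its $j$th cycle, the PEGE policy plays $r$ fixed linearly independent arms. It then plays, for $j$ periods, the greedy arm computed from the rewards of the fixed arms. Theorem 3.1 of \cite{RT} states that, under SBAR, its regret is at most $C(\norm z+1/\norm z)\sqrt T$ for $T\ge r$.

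\begin{thm}[Strong Convexity Is Necessary and Sufficient]\label{thm:converse}
The following are equivalent.
\begin{enumerate}
\item[(a)] The set $\U$ satisfies the SBAR condition.
\item[(b)] The regret of PEGE is $O(\sqrt T)$, uniformly on $\Z$.
\item[(c)] $R_2(T)=O(\sqrt T)$.
\item[(d)] $\liminf_{T\to\infty}\Rad_2(T)/\sqrt T<\infty$.
\item[(e)] $\sup_{0<s\le1}\kappa(s,1)<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
The theorem just quoted shows that (a) implies (b). Up to period $T$, PEGE uses only the rewards of at most $3r\sqrt T$ predetermined plays. A policy can make all these plays in a first phase, and then follow the sequence of arms that PEGE would choose given their rewards. This adds at most $12r\sqrt T$ to the regret, so (b) implies (c). Clearly (c) implies (d).

Assume (d). By Theorem \ref{thm:lower}, there is a constant $b$ such that $\Psi_2(T)<b\sqrt T$ for arbitrarily large $T$. For such $T$, every $z\in\Z$ has an $\eps\le b/\sqrt T$ with $N_z(\eps,1)\le b\sqrt T$. Monotonicity gives $N_z(b/\sqrt T,1)\le b\sqrt T$, and Lemma \ref{lem:local} gives $\kappa(b/\sqrt T,1)\le Cb^2$. Since $\kappa(\cdot,1)$ is nonincreasing, (e) follows.

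Assume (e), and let $\bar\kappa$ be the supremum. Take $v=u-w$, use $I_z(v,1)\le\norm v^2$, and let $s\to0$. We obtain
$$\norm{u-w}^2\le\bar\kappa\,\big(\Delta_z(u)+\Delta_z(w)\big)\qquad\mbox{for all }u,w\in\U,\ z\in\Z .$$
Optimal arms are therefore unique. For unit vectors $y$ and $z$, let $u=u^*(z)$ and $w=u^*(y)$, and add the inequalities at $y$ and at $z$. The result is $2\norm{u-w}^2\le\bar\kappa\,(u-w)'(z-y)$, which proves (a).
\end{proof}

\subsection{Exact Exponents}

When $\kappa$ is a power of $t/s$, the optimization over chains can be solved with absolute constants.

\begin{lem}[Power Laws]\label{lem:power}
Let $0<\gamma\le1$ and $T\ge1$. Put $\beta=\gamma/(1+\gamma)$ and $P=T^{1/(2-\beta^{M-1})}$. The quantity
$$T\eps_\ell+\sum_{k=1}^\ell\eps_{k-1}^\gamma\big/\eps_k^{1+\gamma}$$
is at least $P$ for every $M$-chain, and at most $5P$ for some $M$-chain.
\end{lem}
\begin{proof}
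Denote the quantity by $H$, and note that $H\ge1$. Since each summand is at most $H$, the numbers $x_k=H\eps_k$ satisfy $x_k\ge x_{k-1}^\beta$. Thus $H^2\ge Tx_\ell\ge TH^{\beta^{M-1}}$, which gives $H\ge P$.

For the upper bound we may assume that $M\ge2$. The decreasing sequence $\eps_k=2^{M-1-k}P^{\beta^k-1}$, $0\le k\le M-1$, has $T\eps_{M-1}=P$, and its $k$th summand is $2^{\gamma-(M-1-k)}P$. The summands add up to at most $4P$. Replacing all the terms that exceed one by a single term equal to one gives a chain, and does not increase the sum.
\end{proof}

\begin{thm}[The Worst Set of Arms]\label{thm:worst}
For all $M\ge1$ and $T\ge r^2$,
$$\frac18\,r^2\Big(\frac T{r^2}\Big)^{1/(2-2^{1-M})}\le\ \sup_{\U}R_M(T)\ \le\ 880\,r^2\Big(\frac T{r^2}\Big)^{1/(2-2^{1-M})}.$$
In particular, if $T\ge2r^2$ and $M\ge1+\log_2\log_2(T/r^2)$, then $R_M(T)\le880\,r\sqrt{2T}$ for every $\U$.
\end{thm}
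\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}, the inequality $\kappa\le4t/s$, and Lemma \ref{lem:power}. The last claim uses $1/(2-x)\le(1+x)/2$ for $x\in[0,1]$.

For the lower bound we apply Assouad's method to $\U=\{\pm r^{-1/2}\}^r$. Consider a policy with a fixed schedule and regret at most $R$, and fix $k<M$. Let $\delta=\min\{r^{-1/2},\frac12\sqrt{r/\tau_k}\}$. Take $z_1=1$, and let $z_2,\dots,z_r$ be independent and uniform on $\{\pm\delta\}$, so that $z\in\Z$.

Changing one sign changes the law of the first $\tau_k$ rewards by a relative entropy of $2\tau_k\delta^2/r\le1/2$. In each period up to $\tau_{k+1}$, each of the last $r-1$ coordinates of the arm therefore has the wrong sign with probability at least $1/4$. A wrong sign costs $2\delta/\sqrt r$, so $R\ge\frac18\tau_{k+1}\min\{1,r/\sqrt{\tau_k}\}$.

With $b=8R/r^2$ and $y_k=\tau_k/r^2$, this reads $y_{k+1}\le b\max\{1,\sqrt{y_k}\}$. Since $y_0=0$ and $y_M\ge1$, we must have $b\ge1$. Induction then gives $T/r^2=y_M\le b^{2-2^{1-M}}$.
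\end{proof}

To obtain intermediate rates, we compute $\kappa$ for a family of Orlicz balls. Let $q$ be continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$, with $q(2x)/q(x)$ bounded. Let $\phi$ be the even function with $\phi(0)=\phi'(0)=0$ and $\phi''(x)=q(|x|)$, and normalize $q$ so that $\phi(1)=1$. For $s>0$, define $x_s>0$ by $\phi(x_s)=s$, and put $\omega(s)=x_s^2/s$. The next lemma is proved in Appendix \ref{app:orlicz}.

\begin{lem}[Flatness of Orlicz Balls]\label{lem:orlicz}
Let $\U=r^{-1/2}\{u:\sum_i\phi(u_i)\le1\}$ and $z=(1,0,\dots,0)$. Then $\omega$ is nonincreasing and, with constants that depend only on $q$ and $r$,
$$\kappa(s,t)\ \asymp\ s\,N_z(s,t)\ \asymp\ \omega(s)/\omega(t)\qquad\mbox{for }0<s\le t\le1.$$
\end{lem}

We say that $\U$ has a \emph{flat face} if some unit vector has two optimal arms. Examples are finite sets, polytopes, and the products of two or more circles used in \cite{DHK}.

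\begin{thm}[Flat Faces and $\ell_p$ Balls]\label{thm:exponents}
Let $\beta=1/2$ if $\U$ has a flat face, and let $\beta=(p-2)/(2p-2)$ if $\U$ is an $\ell_p$ ball centered at the origin, with $2<p<\infty$. In both cases, for all $M,T\ge1$,
$$cM^{-4}\,T^{1/(2-\beta^{M-1})}\le\Rad_M(T)\le R_M(T)\le C\,T^{1/(2-\beta^{M-1})}.$$
\end{thm}
\begin{proof}
If distinct arms $u$ and $w$ are optimal for $z$, the choice $v=u-w$ gives $N_z(s,t)\ge\norm{u-w}^2t/s^2$, while $\kappa\le4t/s$ always holds. For an $\ell_p$ ball, Lemma \ref{lem:orlicz} applies with $\phi(x)=|x|^p$ and $\omega(s)=s^{2/p-1}$; the radius affects only the constants. Now use Theorems \ref{thm:lower} and \ref{thm:upper}, and Lemma \ref{lem:power} with $\gamma=1$ or $\gamma=1-2/p$.
\end{proof}

{\bf Parameters near the origin:} Suppose that $\Z$ is replaced by the ball $\norm z\le2$. Every arm is optimal at $z=0$, so the lower bound for flat faces applies there, with the same proof. The upper bound of Theorem \ref{thm:worst} also holds on the ball, since (\ref{eq:pair}) allows us to run \textsc{CD} with $4t/s$ in place of $\kappa$. Every set then has the exponent $1/(2-2^{1-M})$.

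\subsection{Semialgebraic Sets of Arms}

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. We use three standard facts \cite{BCR}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\R$ is a finite union of points and intervals. A positive semialgebraic function on $(0,1]$ is asymptotic, at zero, to a constant multiple of a rational power.

\begin{thm}[Two Phases or $\log\log T$]\label{thm:dichotomy}
Suppose that $\U$ is semialgebraic and that the origin is in the interior of its convex hull. Then exactly one of the following holds.
\begin{enumerate}
\item[(a)] The set satisfies the SBAR condition, and $R_2(T)=O(\sqrt T)$.
\item[(b)] There are $b\in(0,1)$ and $T_0$ such that $\Rad_M(T)\ge cM^{-4}\,T^{1/2+b^M}$ for all $M\ge1$ and $T\ge T_0$. The number of phases that is necessary and sufficient for regret $O(\sqrt T)$ is $\Theta(\log\log T)$.
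\end{enumerate}
\end{thm}
\begin{proof}
Suppose that SBAR fails. The function $\kappa(\cdot,1)$ is semialgebraic, and it is unbounded by Theorem \ref{thm:converse}. Hence $\kappa(s,1)\ge cs^{-2\gamma}$ for some rational $\gamma\in(0,1/2]$. We first show that every sufficiently small $s$ has the following property:
\begin{equation}\label{eq:star}
\mbox{there is a unit vector $z$ such that }\ N_z(s,t)\ge\frac{t^\gamma}{64\,s^{1+\gamma}}\ \mbox{ for all }t\in[s,1].
\end{equation}

Fix a small $s_0$. Lemmas \ref{lem:local} and \ref{lem:basic}(c) give unit vectors $z$ and $v$ with $A_z(v,s_0)^2\ge cs_0^{-1-2\gamma}$. The function $\eta\mapsto\eta^{1+\gamma}A_z(v,\eta)^2$ is continuous and is bounded by $4\eta^{\gamma-1}$. It therefore attains its maximum $H$ over $[s_0,\infty)$ at some point $s$, and
$$cs_0^{-\gamma}\le H\le4s^{\gamma-1}.$$
As $s_0\to0$, we have $H\to\infty$ and $s\to0$.

Given $t\ge s$ and arms $u,w$, put $\eta=\Delta_z(u)+\Delta_z(w)+t$. Then $((u-w)'v)^2\le(2\eta)^2A_z(v,\eta)^2\le4H\eta^{1-\gamma}$. Thus
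$$Q_z(v,t)\le4Ht^{-\gamma},\qquad\mbox{while}\qquad A_z(v,s)^2=Hs^{-1-\gamma}.$$
Since $h$ is bounded away from zero on the unit sphere, Lemma \ref{lem:radial} in Appendix \ref{app:universal} gives (\ref{eq:star}) once $H$ is large enough. The values of $s$ that satisfy (\ref{eq:star}) form a semialgebraic set that accumulates at zero. This set therefore contains an interval $(0,s_1)$.

For large $T$, take $s=T^{-1/2}$ and the vector $z$ from (\ref{eq:star}). Consider an $M$-chain, write its value at $z$ as $Y\sqrt T/64$, and put $x_k=\max\{1,\eps_k/s\}$. Let $j$ be the first index with $\eps_j\le s$, or let $j=\ell$ if there is none. For $1\le k\le j$, Lemma \ref{lem:basic}(b) gives $N_z(\eps_k,\eps_{k-1})\ge N_z(s,\eps_{k-1})/x_k^2$, and so
$$x_{k-1}^\gamma\le Yx_k^2 .$$
We also have $1\le x_j\le Y$. If $\eps_j\le s$, this follows from the last display, and otherwise from the term $T\eps_\ell$. Backward induction now gives $\sqrt T=x_0\le Y^{(3/\gamma)^{M-1}}$. Hence $\Psi_M(T)\ge T^{1/2+b^M}/64$ with $b=\gamma/3$, and Theorem \ref{thm:lower} gives the inequality in (b).

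If $M\le\log\log T/(2\log(1/b))$, then $M^{-4}T^{b^M}\ge M^{-4}e^{\sqrt{\log T}}\to\infty$. This proves that order $\log\log T$ phases are necessary. They are sufficient by Theorem \ref{thm:worst}.
\end{proof}

\subsection{General Convex Bodies}

Without the semialgebraic assumption, the dichotomy is replaced by a strict hierarchy.

\begin{thm}[Every Number of Phases Occurs]\label{thm:hierarchy}
For all integers $r\ge2$ and $M_0\ge3$, there is a symmetric convex body in $\R^r$ for which
$$R_{M_0}(T)=O(\sqrt T)\qquad\mbox{and}\qquad \Rad_{M_0-1}(T)/\sqrt T\to\infty .$$
\end{thm}
\begin{proof}
Let $\alpha=1-1/(M_0-1)$. In Lemma \ref{lem:orlicz}, take $q(x)$ proportional to $\exp(-(\log(1/x))^\alpha)$ on $(0,1]$ and constant on $[1,\infty)$. Define $G$ on $[0,\infty)$ by $G(2y+y^\alpha)=y^\alpha$. Its derivative at $2y+y^\alpha$ is $\alpha/(2y^{1-\alpha}+\alpha)$. Thus $G$ is increasing, concave, and $1$-Lipschitz, with $G(0)=0$. Moreover, $G(\sigma)\le\sigma^\alpha$ and $G'(\sigma)\ge c\sigma^{\alpha-1}$ for $\sigma\ge1$. Since $\phi(x)\asymp x^2q(x)$, the substitution $y=\log(1/x_s)$ gives
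$$\omega(s)\asymp\exp G(\log(1/s))\qquad\mbox{for }0<s\le1 .$$

For the upper bound, let $\sigma=\frac12\log T$, $\theta=G(\sigma)/\sigma$, and $\eps_k=\exp(-\sigma(1-\theta^k))$ for $0\le k\le M_0-1$. By concavity, $G(\sigma)-G(\sigma(1-\theta^{k-1}))\le\theta^{k-1}G(\sigma)=\sigma\theta^k$. Lemma \ref{lem:orlicz} therefore gives $\kappa(\eps_k,\eps_{k-1})/\eps_k\le Ce^\sigma=C\sqrt T$. Since $\theta\le\sigma^{\alpha-1}$, we also have $T\eps_{M_0-1}=\sqrt T\exp(\sigma\theta^{M_0-1})\le e\sqrt T$. Theorem \ref{thm:upper} gives the first claim.

For the lower bound, take $z=(1,0,\dots,0)$ and an $(M_0-1)$-chain. We may assume that its value at $z$ is at most $T$. Since $N_z(s,t)\ge c/s$, all its terms are at least $T^{-2}$ when $T$ is large. For $T^{-2}\le s\le t\le1$, concavity gives
$$\omega(s)/\omega(t)\ge c(t/s)^\gamma,\qquad\mbox{where}\quad\gamma=G'(2\log T)\ge c(\log T)^{\alpha-1}.$$
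Apply Lemmas \ref{lem:orlicz} and \ref{lem:power}, and use $1/(2-x)\ge1/2+x/4$. The value of the chain is at least
$$c\sqrt T\exp\Big(\tfrac14(\gamma/2)^{M_0-2}\log T\Big)\ \ge\ c\sqrt T\exp\Big(c(\log T)^{1/(M_0-1)}\Big).$$
Theorem \ref{thm:lower} completes the proof.
\end{proof}

\section{Conclusion}

For every compact set of arms, the flatness function determines the minimax regret with any given number of phases on a fixed schedule. The function is bounded exactly when the set is strongly convex, and this is exactly when a single round of exploration is enough. Its growth between two scales measures what each further phase can achieve.

Some questions remain. For a given set, the two sides of (\ref{eq:main}) differ by a factor that depends on the set and on $M$, so the formula does not identify the dependence on $r$ for every family of sets. For adaptive schedules, our general bounds differ by a factor $\log T$, although this loss does not affect any result in Section \ref{sec:geometry}. We have also not considered the cost of computing $\kappa$ or the designs.

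\appendix

\section{Proof of Lemma \ref{lem:universal}}\label{app:universal}

A perturbation that changes the mean reward of the optimal arm can be detected at no cost. The following lemma removes this effect by subtracting a multiple of $z$.

\begin{lem}[Hiding a Perturbation from the Optimal Arm]\label{lem:radial}
Let $z\in\Z$ and $h(z)\ge h_0>0$. If $v\ne0$ and $A_z(v,s)\ge2\norm v/h_0$, then
$$N_z(s,t)\ge\frac{A_z(v,s)^2}{8Q_z(v,t)+32\norm v^2/h_0^2}.$$
\end{lem}
\begin{proof}
Let $u^*$ be optimal for $z$, and put $\mu=v'u^*/h(z)$ and $\tilde v=v-\mu z$. Then $|\mu|\le\norm v/h_0$ and
$$u'\tilde v=(u-u^*)'v+\mu\Delta_z(u).$$
Since $\Delta_z\le4$, we obtain $I_z(\tilde v,t)\le2Q_z(v,t)+8\mu^2$. The function $A_z(\cdot,s)$ is a seminorm and $A_z(z,s)\le1$, so $A_z(\tilde v,s)\ge A_z(v,s)-|\mu|\ge A_z(v,s)/2$. Substitute $\tilde v$ in the definition of $N_z$.
\end{proof}

\emph{Step 1: a segment on which $h$ is positive and not affine.} The set $\{h>0\}$ is the union of the open half-spaces $\{z:u'z>0\}$ over the nonzero arms. It is connected, because the half-spaces of two linearly independent arms intersect, $\U$ spans $\R^r$, and $r\ge2$.

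Suppose that at every point $z$ of this set we had $S_z(v)=0$ for all small $v$. The convex function $h$ would then be locally affine on the set, and so equal there to $a'z$ for a single vector $a$. Then $u'z>0$ would imply $a'z>0$, and every arm would be a multiple of $a$, which is impossible. Hence there are a unit vector $z_0$ with $h(z_0)>0$ and a vector $v_0$ such that
$$\norm{v_0}\le h(z_0)/2\le1/2\qquad\mbox{and}\qquad j_0:=S_{z_0}(v_0/2)>0 .$$
For $|x|\le1$, the point $z_0+xv_0$ lies in $\Z$, and $h(z_0+xv_0)\ge h_0:=h(z_0)/2$.

\emph{Step 2: choice of a point.} Let $j(x,\delta)=S_{z_0+xv_0}(\delta v_0)$. This function is continuous, is nondecreasing in $\delta\ge0$, and satisfies $j(x,\delta)\le2\delta$. Fix $s\le j_0$, and define
$$\delta(x)=\inf\{\delta>0:j(x,\delta)\ge s\}\ \ge\ s/2,\qquad H=\sup_{|x|<1}\frac{1-|x|}{\delta(x)^2}<\infty .$$
Apply (\ref{eq:subdivide}) to $j_0$ with $m=\lfloor\sqrt{j_0/s}\rfloor$. Some $x$ with $|x|\le1/2$ then has $\delta(x)\le1/(2m)\le\sqrt{s/j_0}$, so $H\ge j_0/(2s)$.

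Now choose $x$ at which the ratio defining $H$ is at least $H/2$, and write $d=1-|x|$ and $\delta=\delta(x)$. Then $j(x,\delta)=s$ and $\delta^2\le4ds/j_0$. If $|y-x|\le d/2$, we have $d/(2\delta(y)^2)\le H\le2d/\delta^2$. Thus $\delta(y)\ge\delta/2$, and $j(y,\delta/2)\le s$.

\emph{Step 3: quadratic growth.} Let $\theta\ge1$. If $\theta\delta\le d/2$, then (\ref{eq:subdivide}) with $m=\lceil2\theta\rceil$ gives
$$j(x,\theta\delta)\le j(x,m\delta/2)\le m^2s\le9\theta^2s .$$
Otherwise, $j(x,\theta\delta)\le2\theta\delta\le4\theta^2\delta^2/d\le16\theta^2s/j_0$.

Put $z=z_0+xv_0$ and $v=\delta v_0$. For arms $u$ and $w$, let $D=\Delta_z(u)+\Delta_z(w)$. We have shown that $\theta(u-w)'v\le D+C\theta^2s$ for all $\theta\ge1$. The choice $\theta=\sqrt{(D+s)/s}$ gives $Q_z(v,s)\le Cs$, and hence $Q_z(v,t)\le Cs$ for $t\ge s$. We also have $A_z(v,s)=1$ and $\norm v^2\le Cs$.

Lemma \ref{lem:radial} now gives $N_z(s,t)\ge c/s$ for all $s$ up to some constant $s_1\in(0,1]$. For $s_1<s\le t\le1$, use $N_z(s,t)\ge s_1^2N_z(s_1,t)$. Normalizing $z$ loses a factor of at most $8$. \qed

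\section{Proof of Lemma \ref{lem:orlicz}}\label{app:orlicz}

Multiplying $\U$ by a constant changes $I_z$, $Q_z$, and $A_z$ by bounded factors. We may therefore work with $\U=\{F\le1\}$, where $F(u)=\sum_i\phi(u_i)$. Since
$$\phi(x)/x^2=\int_0^1(1-y)\,q(yx)\,dy$$
is nondecreasing for $x>0$, the function $\omega$ is nonincreasing. By convexity of $\phi$, we have $x_{bs}\le bx_s$ for $b\ge1$. In view of Lemma \ref{lem:basic}(a), it suffices to bound $N_z$ from below and $\kappa$ from above.

\emph{Lower bound.} Let $z$ and $v$ be the first and second coordinate vectors. Then $\Delta_z(u)=1-u_1$, and every arm satisfies $\phi(u_2)\le1-\phi(u_1)\le\phi'(1)\Delta_z(u)$. With $\eta=\Delta_z(u)+t$, this gives $|u_2|\le Cx_\eta$. Hence $u_2^2/\eta\le C\omega(\eta)\le C\omega(t)$, and $I_z(v,t)\le C\omega(t)$. The points $(1-s,\pm x_s,0,\dots,0)$ are arms with gap $s$, so $A_z(v,s)\ge2x_s/(3s)$. It follows that $sN_z(s,t)\ge c\,\omega(s)/\omega(t)$.

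\emph{Upper bound.} For real $a$ and $b$, let
$$D(a,b)=\phi(a+b)-\phi(a)-\phi'(a)b=b^2\int_0^1(1-y)\,q(|a+yb|)\,dy .$$
Put $m=\max\{|a|,|b|\}$. We have $|a+yb|\le2m$ throughout, and $|a+yb|\ge m/8$ on a subset of $[0,3/4]$ of measure at least $1/2$. The doubling property of $q$ gives $D(a,b)\asymp b^2q(m)$. Taking $a=0$ shows that $\phi(b)\asymp b^2q(|b|)$, so
\begin{equation}\label{eq:bregman}
D(a,b)\asymp b^2q(|a|)+\phi(b).
\end{equation}

Fix any $z\in\Z$ with optimal arm $u^*$, a vector $v$, and an arm $u$. Write $d=u-u^*$, $\eta=\Delta_z(u)+s$, and $I=I_z(v,t)$. We claim that
\begin{equation}\label{eq:claim}
(d'v)^2/\eta\le CI\,\omega(s)/\omega(t).
\end{equation}
If $\eta>t$, this follows from (\ref{eq:pair}). Otherwise, let $\theta=x_t/x_\eta$, so that $1\le\theta^2\le t/\eta$. We will stretch $d$ by the factor $\theta$ and obtain an arm with gap $O(t)$.

Optimality gives $F(u^*)=1$ and $\nabla F(u^*)=\mu z$ with $0<\mu\le C$. Thus
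$$\sum_iD(u_i^*,d_i)=F(u)-1+\mu\Delta_z(u)\le C\eta .$$
By (\ref{eq:bregman}), $d_i^2q(|u_i^*|)\le C\eta$ and $|d_i|\le Cx_\eta$. Consequently $(\theta d_i)^2q(|u_i^*|)\le Ct$ and $\phi(\theta d_i)\le\phi(Cx_t)\le Ct$. Using (\ref{eq:bregman}) again,
$$F(u^*+\theta d)=1-\theta\mu\Delta_z(u)+\sum_iD(u_i^*,\theta d_i)\le1+C_1t$$
for a constant $C_1$. Since $F$ is convex and $F(0)=0$, the point $\tilde u=(u^*+\theta d)/(1+C_1t)$ is an arm. Its gap is at most $C_1t\,h(z)+\theta\Delta_z(u)\le Ct$. By the definition of $I$,
$$\theta\,|d'v|\le(1+C_1t)\,|v'\tilde u|+|v'u^*|\le C\sqrt{tI}.$$
Since $t/(\theta^2\eta)=\omega(\eta)/\omega(t)\le\omega(s)/\omega(t)$, this proves (\ref{eq:claim}).

Finally, write $u-w=(u-u^*)-(w-u^*)$ and apply (\ref{eq:claim}) to both terms. We obtain $Q_z(v,s)\le CI\,\omega(s)/\omega(t)$, which is the required bound on $\kappa$. \qed

\end{document}
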